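# Asymptotically Optimal Cooperative Source Seeking via Networked Vehicles under Small Drift and Sensor Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately $n$ networked vehicles can reach and stay at the maximizer $z^*$ of a sum of unknown scalar fields $f_i$, when each vehicle senses one field and its positions relative to its neighbors. Li, You and Song obtained convergence in probability to a neighborhood of $z^*$, for concave quadratic fields, on a finite horizon and in the limit of fast excitation. We treat the infinite horizon, any strongly connected digraph, and fields with Lipschitz gradients and Hessians whose sum is strongly concave. The readings carry white noise of level $\sigma$, and the vehicles undergo independent Brownian drifts of level $\nu$. These levels are known, the clock is common, and relative positions and messages are exact. Let $\Gamma=\frac1n\sum_i\nabla f_i(z^*)\nabla f_i(z^*)'$. If $\Gamma$ is nonsingular, our distributed gradient-free controller has long-run mean-square error $(1+o(1))\frac{\sigma\nu}{n}\operatorname{tr}\Gamma^{-1/2}$ as $\sigma\nu\to0$. No controller has a smaller leading term, even if it is centralized and knows the fields. If $\Gamma$ is singular, the optimal order is $(\sigma\nu)^{2/3}$, and the same controller attains it. Without noise, its seeking part converges exactly, at any prescribed exponential rate.

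## 1 Introduction

This paper is concerned with steering a team of vehicles to the position that maximizes the sum of several unknown scalar fields, such as a temperature and a gas concentration. Each vehicle carries a sensor for one field, and none has a positioning system. The problem was formulated by Li, You and Song (2020), who designed distributed stochastic extremum seeking (ES) controllers for it. Their main results concern concave quadratic fields. As the excitation becomes infinitely fast, the error obeys an exponential bound plus a residual of the size of the dither, with probability tending to one, on a finite horizon. They also remark, without proof, that white sensor noise can be tolerated. We ask how small the residual can be made on the infinite horizon.

The first difficulty is that a vehicle without absolute position information drifts. Under persistent drift, an ES loop has to keep probing. A small dither gives noisy gradients, while a large dither is itself a position error. For sensor noise of level $\sigma$ and drift of level $\nu$, balancing the two gives a mean-square error of order $(\sigma\nu)^{2/3}$.

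The second difficulty is that this balance cannot be avoided by working with the aggregated field, which is flat at the source. The individual fields need not be flat there. If their gradients span the space, the individual readings reveal a displacement to first order, without any dither. To use this, the vehicles must learn the readings $f_i(z^*)$ more accurately than ES ever places them at $z^*$. We show that time averages taken during the search are accurate enough.

Several parts of the picture are known. Mimmo et al. (2021) prove semi-global practical stability of a distributed ES scheme. Exact exponential convergence is obtained with a decaying dither by Yilmaz, Diagne and Krstic (2024), with a distributed version by X. Li et al. (2025), and with finite differences by Yi et al. (2022). Under sensor noise, Stanković and Stipanović (2010) prove almost sure convergence of ES with vanishing gains, and Akhavan, Pontil and Tsybakov (2021) give distributed rates. Pearlmutter (2005) identifies the order $t^{-1/2}$ for the squared error of the query points. Abdelgalil, Krstic and Poveda (2026) give infinite-horizon practical guarantees for stochastic ES on compact manifolds. Guay et al. (2026) study ES under Brownian process noise with one exactly measured cost, and bound the mean-square error up to an exit time.

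Our design is closely related to three older ideas. Regulating measured variables to set points in order to stay near an optimum is self-optimizing control (Skogestad 2000). Correcting drift with a known field is terrain-aided navigation (Hostetler and Andreas 1983). Linearized Kalman filters are efficient for known models with small noise (Picard 1991). Here the fields and the set points are unknown, and the sensors are spread over a network.

We prove the following results for strongly connected digraphs and fields with Lipschitz gradients and a strongly concave sum.

1. A seeking controller satisfies a global error bound for all time (Proposition 1). In the noise-free setting of Li, You and Song, it removes the residual, the finite horizon, the limit in the excitation and the restriction to quadratics. This part combines known techniques.
2. Suppose also that the Hessians are Lipschitz. If the local gradients at the source span $\mathbb R^m$, a seek-and-hold controller has long-run mean-square error at most $(1+o(1))\frac{\sigma\nu}{n}\operatorname{tr}\Gamma^{-1/2}$ as $\sigma\nu\to0$ (Proposition 2).
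3. A lower bound for all controllers shows that this constant is exact and that the spanning condition is necessary for an error of order $\sigma\nu$ (Proposition 3).

Items 2 and 3 are the main contribution. To our knowledge, neither the exact constant nor its attainment for unknown fields has been established before. Our controllers differ from those of Li, You and Song. They use a common clock, the values of $\sigma$ and $\nu$, and gains chosen from bounds on the curvature and the graph.

Section 2 states the problem. Section 3 presents the controllers and the results. Section 4 evaluates the bounds on examples, and Section 5 concludes.

**Notation.** A prime denotes transposition, $|\cdot|$ is the Euclidean or induced norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Vectors $x_i$ are stacked as $x=\operatorname{col}(x_i)$, and an $n\times n$ matrix acts on stacked vectors blockwise. The positive constants $c,C$ may change between lines. They depend on the fields, the graph and the gains, but not on $\sigma$, $\nu$, the window lengths, time or the initial positions. A constant $C_p$ may also depend on $p$.

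## 2 Problem Formulation

### 2.1 The cooperative source seeking problem

There are $n\ge2$ vehicles, and vehicle $i$ senses a field $f_i:\mathbb R^m\to\mathbb R$. The source $z^*$ maximizes $F=\sum_i f_i$.

**Assumption 1.** Each $\nabla f_i$ is $\ell$-Lipschitz. There is $\mu>0$ such that $(z-z^*)'\nabla F(z)\le-\mu|z-z^*|^2$ for all $z\in\mathbb R^m$.

The inequality holds when $F$ is strongly concave, and no $f_i$ has to be concave. The quadratic fields of Li, You and Song satisfy Assumption 1. Define
$$
g_i=\nabla f_i(z^*),\qquad \Gamma=\frac1n\sum_{i=1}^n g_ig_i'.
$$
Since $\sum_i g_i=0$, the matrix $\Gamma$ can be nonsingular only if $n\ge m+1$.

**Example 1.** If the source maximizes every field, then $\Gamma=0$.

**Example 2.** Let $f_i(z)=-\frac12|z-p_i|^2$. Then $z^*$ is the mean of the points $p_i$ and $\Gamma$ is their covariance matrix. It is nonsingular unless the points lie in a hyperplane.

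### 2.2 Networked multi-vehicle systems

The position $z_i$ and the integrated reading $Y_i$ of vehicle $i$ satisfy
$$
dz_i=dU_i+\nu\,dW_i,\qquad dY_i=f_i(z_i)\,dt+\sigma\,dB_i. \tag{1}
$$
Here $U_i$ is the commanded displacement, a continuous process with $U_i(0)=0$. The $W_i\in\mathbb R^m$ and $B_i\in\mathbb R$ are independent standard Brownian motions. The initial positions are deterministic and arbitrary. For $\sigma=\nu=0$ this is the single-integrator model of Li, You and Song. As in their work, the input may contain an Itô term.

The interaction graph has weights $a_{ij}\ge0$. If $a_{ij}>0$, vehicle $i$ measures $z_j-z_i$ and can read the controller variables of vehicle $j$. The Laplacian is given by $(Lz)_i=\sum_j a_{ij}(z_i-z_j)$.

**Assumption 2.** The graph is strongly connected.

We may take $1_n'L=0$. This is automatic for undirected graphs. Otherwise, let $\xi$ be the positive left null vector of $L$ whose entries sum to one, and replace $a_{ij}$ by $\xi_ia_{ij}$. The vehicles compute $\xi$ once, by relaying the rows of $L$ for $n-1$ rounds. This step uses vehicle labels, as does the controller of Li, You and Song for directed graphs.

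Let $\Pi$ be the orthogonal projection onto $\mathcal D=\{e:\sum_i e_i=0\}$. Since $L+L'$ is the Laplacian of a connected undirected graph,
$$
e'Le\ge c|e|^2,\qquad |\exp(-tL)e|\le \exp(-ct)|e|,\qquad e\in\mathcal D. \tag{2}
$$
We write $\tilde z_i=z_i-z^*=x+e_i$, where $x$ is the error of the centroid and $e=\Pi\tilde z$.

### 2.3 The objective of this work

We seek controllers under two constraints:

- (a) Vehicle $i$ learns about the fields only through $Y_i$ and the variables of its neighbors.
- (b) It measures only its positions relative to its neighbors.

Accuracy is measured on the physical positions, dither included, by
$$
J=\limsup_{t\to\infty}\frac1t\int_0^t\frac1n\sum_{i=1}^n\mathbb E|z_i(s)-z^*|^2\,ds .
$$

We compare our controllers with a much larger class. Let $\bar W=\frac1n\sum_iW_i$ and $W_i^\perp=W_i-\bar W$. Call a controller *admissible* if the following hold:

- $U$ is a measurable causal function of $Y$, $W^\perp$ and an independent random seed.
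- This function maps continuous paths to continuous paths.
- The closed loop has a solution for all time.

The function may depend on the fields and the initial positions. Since
$$
z_j-z_i=z_j(0)-z_i(0)+U_j-U_i+\nu(W_j^\perp-W_i^\perp),
$$
an admissible controller may use all readings and all relative positions. Both controllers below are admissible.

## 3 Distributed ES Controller Design

We first design a controller that finds the source. We then add a holding mode and show that the combination is asymptotically optimal.

### 3.1 The seeking controller

Let $s(t)=\sqrt2\,(\sin2\pi t,\sin4\pi t,\dots,\sin2\pi mt)'$. It vanishes at the integers, and
$$
\int_0^1s\,dt=0,\qquad\int_0^1ss'\,dt=I,\qquad s(1-t)=-s(t).
$$
Time is divided into windows $[t_k,t_{k+1}]$ with $t_0=0$, and we write $z^k=z(t_k)$. A window has length $2T$, a dither amplitude $\gamma$ and an integer number $N$ of dither periods.

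In the first half of the window, vehicle $i$ probes with $U_i(t_k+t)=U_i(t_k)+\gamma s(Nt/T)$ and computes
$$
\hat g_i^k=\frac1{\gamma T}\int_0^Ts(Nt/T)\,dY_i(t_k+t),\qquad
\hat y_i^k=\frac{Y_i(t_k+T)-Y_i(t_k)}{T}.
$$
In the second half it commands a constant velocity, so that
$$
\begin{aligned}
U_i(t_{k+1})-U_i(t_k)&=-\alpha(Lz^k)_i-v_i^k+\beta\hat g_i^k,\\
v_i^{k+1}&=v_i^k+\alpha\kappa(Lz^k)_i,\qquad v_i^0=0 .
\end{aligned} \tag{3}
$$
The gains $\alpha,\beta,\kappa$ are positive. This is a sampled form of the proportional-integral consensus law of Wang and Elia (2010), in the variant of Kia, Cortés and Martínez (2015). It sends no messages, and it keeps $v^k\in\mathcal D$.

Given $\tau>0$, $\bar\gamma>0$ and $\theta\in(0,1)$, window $k$ uses
$$
\gamma_k=\max\{\bar\gamma\theta^k,\ (\sigma\nu)^{1/3},\ \nu\sqrt\tau\},\qquad
T_k=\max\{\tau,\ \sigma^2/\gamma_k^4\}. \tag{4}
$$
We take $N_k=1$ if $\nu=0$, and $N_k=\lceil1/\min\{\gamma_k,\bar\gamma\}\rceil$ otherwise.

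### 3.2 Convergence analysis

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold. There are $\alpha,\beta,\kappa,\theta,\bar\gamma$, depending only on the graph, $m$, $\ell$ and $\mu$, with the following property. For all $\sigma,\nu\ge0$, all $\tau>0$ and all initial positions, the controller (3)–(4) gives*
$$
\mathbb E|\tilde z(t)|^2\le C\rho\Big(e^{-2\lambda t}+\frac{\sigma}{\sqrt t}\Big)+C\big((\sigma\nu)^{2/3}+\nu^2\tau\big),\qquad t>0, \tag{5}
$$
*where $\rho=1+|\tilde z(0)|^2$ and $\lambda=\ln(1/\theta)/(4\tau)$. If $\nu=0$, then $z_i(t)\to z^*$ almost surely for every $i$.*

For $\sigma=\nu=0$ the closed loop is deterministic, and $|\tilde z(t)|\le C\sqrt\rho\,e^{-\lambda t}$ for all time. Any rate $\lambda$ can be prescribed through $\tau$, with speeds proportional to $1/\tau$.

*Proof of Proposition 1.* There are three steps.

*Step 1: Contraction with exact gradients.*

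Let $\zeta=(\tilde z,v-\beta g)$ and $y=(e,v-\beta g)\in\mathcal D\times\mathcal D$. Consider one update (3) with $\hat g_i=\nabla f_i(z_i)$ and no drift. Then
$$
x^+=x+\tfrac\beta n\nabla F(z^*+x)+O(\beta|e|),\qquad
y^+=Ay+O\big(\beta(|x|+|e|)\big),
$$
where
$$
A=\begin{bmatrix}I-\alpha L&-I\\ \alpha\kappa L&I\end{bmatrix}.
$$
By (2), we can fix $\alpha$ so that $I-\alpha L$ is a strict contraction on $\mathcal D$. The eigenvalues $\omega$ of $A$ on $\mathcal D\times\mathcal D$ solve
$$
(\omega-1+\alpha\eta)(\omega-1)+\alpha\kappa\eta=0,
$$
where $\eta$ is a nonzero eigenvalue of $L$. At $\kappa=0$ the roots are $1-\alpha\eta$, which lies in the open unit disc, and $1$. The latter moves to $1-\kappa+O(\kappa^2)$. Hence, for a fixed small $\kappa$, there is a norm with $|Ay|_A\le(1-c)|y|_A$.

Assumption 1 gives $|x+\frac\beta n\nabla F(z^*+x)|^2\le(1-2\beta\mu/n+\beta^2\ell^2)|x|^2$. Put $|\zeta|_*=|x|+\sqrt\beta\,|y|_A$. For $\beta\le\min\{1,\mu/(n\ell^2)\}$,
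$$
|\zeta^+|_*\le\Big(1-\frac{\beta\mu}{2n}+C\beta^{3/2}\Big)|x|+\big(1-c+C\sqrt\beta\big)\sqrt\beta\,|y|_A ,
$$
with $c,C$ independent of $\beta$. Fix $\beta$ small. Then $|\zeta^+|_*\le q|\zeta|_*$ for some $q<1$. From now on, moments of $\zeta$ are taken in the norm $|\cdot|_*$.

*Step 2: The error in one window.*

Let $\iota=1/N$ if $\nu>0$, and $\iota=0$ if $\nu=0$. Consider any window with
$$
\nu^2T\le\gamma^2,\qquad\sigma^2\le\gamma^4T,\qquad\iota\le\gamma. \tag{6}
$$
Condition on the past at $t_k$, and restart time and the Brownian motions there. Write $G=\nabla f_i(z_i^k)$ and $d(t)=\gamma s(Nt/T)+\nu W_i(t)$. During probing,
$$
f_i(z_i^k+d)=f_i(z_i^k)+G'd+R,\qquad |R|\le\tfrac\ell2|d|^2 .
$$
In particular $\|R(t)\|_p\le C_p\gamma^2$. The function $\bar s(t)=\int_0^ts$ is bounded and vanishes at the integers. Integration by parts therefore gives
$$
\hat g_i^k-G=-\frac{\nu}{\gamma N}\int_0^T\bar s(Nt/T)\,G'dW_i+\frac1{\gamma T}\int_0^Ts(Nt/T)\,(R\,dt+\sigma\,dB_i). \tag{7}
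$$
By (6), the conditional $L^p$ norm of (7) is at most $C_p(\iota|G|+\gamma)$. Moreover $|G|\le|g_i|+\ell|\tilde z^k|$, and the drift over the window has $L^p$ norm at most $C_p\gamma$. With Step 1, we obtain for every $p\ge2$
$$
\|\zeta^{k+1}\|_p\le(q+C_p\iota)\|\zeta^k\|_p+C_p\gamma . \tag{8}
$$
The coefficient of $\iota$ does not depend on $g$.

The displacement in (3) equals $-\alpha(L\tilde z^k)_i-(v_i^k-\beta g_i)+\beta(\hat g_i^k-g_i)$. The same estimates thus give
$$
\Big\|\sup_{t_k\le t\le t_{k+1}}|\tilde z(t)|\Big\|_p\le C_p\big(\|\zeta^k\|_p+\gamma\big). \tag{9}
$$

*Step 3: The schedule.*

The choice (4) satisfies (6) and $\iota\le\bar\gamma$. Fix $\theta\in(q,1)$, and then $\bar\gamma$ with $q+C_2\bar\gamma<\theta$. Since $\gamma_j\le\theta^{j-k}\gamma_k$ for $j\le k$, iterating (8) gives $\|\zeta^k\|_2\le\theta^k|\zeta^0|_*+C\gamma_k$. By (9),
$$
\mathbb E\sup_{t_k\le t\le t_{k+1}}|\tilde z(t)|^2\le C\rho\,\theta^{2k}+C\big((\sigma\nu)^{2/3}+\nu^2\tau\big). \tag{10}
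$$
A time $t$ in window $k$ satisfies $t\le2(k+1)\tau+C\sigma^2\theta^{-4k}$. So either $k+1\ge t/(4\tau)$, and then $\theta^{2k}\le Ce^{-2\lambda t}$, or $\theta^{2k}\le C\sigma/\sqrt t$. This proves (5). If $\nu=0$, the bounds (10) are summable in $k$, which gives almost sure convergence. ∎

### 3.3 The seek-and-hold controller

Now let $\sigma,\nu>0$. We need one more condition, which quadratic fields also satisfy.

**Assumption 3.** Each $f_i$ has a Lipschitz Hessian.

Replace $t$ by $\nu t/\sigma$ and $Y_i$ by $\nu Y_i/\sigma$. This leaves $J$ unchanged and makes both noise levels equal to $\varepsilon=\sqrt{\sigma\nu}$. In these units, set
$$
\gamma=(\sigma\nu)^{1/3},\quad T=1/\gamma,\quad N=\lceil1/\gamma\rceil,\quad K=\lceil\gamma^{-2}\rceil,\quad S=2TK^2 .
$$
The controller repeats a cycle of four blocks. The first three blocks each consist of $K$ windows of (3), with these values of $\gamma,T,N$ and the gains of Proposition 1. Windows are numbered from zero in each cycle, and $v$ is carried over between cycles.

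1. *Settling.* At the end of the block, vehicle $i$ stores $\bar g_i=\hat g_i^{K-1}$ and $\Gamma_i=\bar g_i\bar g_i'$.

2. *Calibration.* It forms $\bar y_i=\frac1K\sum_{k=K}^{2K-1}\hat y_i^k$. Once per window it updates $\Gamma_i\leftarrow\Gamma_i+\alpha\sum_ja_{ij}(\Gamma_j-\Gamma_i)$.

3. *Agreement.* It sets a flag if $\lambda_{\min}(\Gamma_i)\ge\sqrt\gamma$. Once per window it clears its flag if a neighbor's flag is clear. For $K\ge n$, all flags agree at the end.

4. *Holding.* This block has length $S$. If the flag is clear, the vehicles run $K^2$ further windows of (3). If it is set, they freeze $v$, stop probing and apply
$$
dU_i=-\gamma^{-1}(Lz)_i\,dt-db_i,\qquad db_i=h_i\,(dY_i-\bar y_i\,dt),\qquad h_i=\Gamma_i^{-1/2}\bar g_i . \tag{11}
$$
Here $b_i$ starts from zero. If $|b_i|$ reaches $S$, then $b_i$ is frozen for the rest of the block.

Under (11), each vehicle pushes its own reading toward $\bar y_i$, and the consensus term combines these pushes. The cutoff limits the damage from a rare bad calibration.

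**Proposition 2.** *Suppose that Assumptions 1–3 hold. There is $\delta_0>0$, depending on the fields and the graph, such that the following statements hold for $0<\sigma\nu\le\delta_0$ and all initial positions.*

*(i) The seek-and-hold controller satisfies $\limsup_{t\to\infty}\mathbb E|\tilde z(t)|^2\le C(\sigma\nu)^{2/3}$.*

*(ii) If $\Gamma$ is nonsingular, then*
$$
J\le\big(1+C(\sigma\nu)^{1/10}\big)J_0,\qquad J_0=\frac{\sigma\nu}{n}\operatorname{tr}\Gamma^{-1/2}. \tag{12}
$$
*The same bound holds for each $\mathbb E|z_i(t)-z^*|^2$ throughout every sufficiently late cycle, except on an initial fraction of the cycle of size at most $4(\sigma\nu)^{2/3}$.*

The controller is not told whether $\Gamma$ is singular. The proof is in Appendix A. Its key estimate is that $\bar y_i$ is within $O(\gamma^2)$ of $f_i(z^*)$, although the search places the vehicles only within $O(\gamma)$ of $z^*$. This calibration error is negligible against the holding error $\sqrt{J_0}$, which has order $\gamma^{3/2}$.

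### 3.4 A lower bound for all controllers

**Proposition 3.** *Suppose that Assumption 1 holds and $\sigma,\nu>0$. Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $\Gamma$. Every admissible controller has $J>0$ and*
$$
J\ge\frac{\sigma\nu}{n}\sum_{l=1}^m\frac1{\sqrt{\lambda_l}+\ell\sqrt J}. \tag{13}
$$
*If the controller uses the readings only through $\sum_iY_i$, then (13) holds with every $\lambda_l$ replaced by zero.*

The proof is in Appendix B. It adapts the path-space Cramér–Rao argument of Bobrovsky and Zakai (1976) to a closed loop. Together, Propositions 2 and 3 give the main result.

**Corollary 4.** *Suppose that Assumptions 1–3 hold. Let $J^*$ be the infimum of $J$ over admissible controllers, and let $\sigma\nu\downarrow0$ with the fields and the graph fixed.*

*(i) If $g_1,\dots,g_n$ span $\mathbb R^m$, then*
$$
J^*=(1+o(1))\,\frac{\sigma\nu}{n}\operatorname{tr}\Gamma^{-1/2}.
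$$

*(ii) If their span has codimension $d\ge1$, then*
$$
\Big(\frac{d\,\sigma\nu}{n\ell}\Big)^{2/3}\le J^*\le C(\sigma\nu)^{2/3}.
$$

*Both statements also hold for the error of the seek-and-hold controller.*

*Proof.* The upper bounds follow from Proposition 2. In case (i), a controller with $J\le J_0$ satisfies $J\ge J_0/\big(1+\ell\sqrt{J_0/\lambda_{\min}(\Gamma)}\big)$ by (13). In case (ii), keep the $d$ terms of (13) with $\lambda_l=0$. ∎

In case (i), the leading term does not depend on the graph. To first order, the vehicles lose nothing by being distributed or by not knowing the fields.

## 4 Illustrative Examples

The examples are direct evaluations of the bounds, with $m=2$ and any strongly connected graph.

### 4.1 Quadratic fields

Take Example 2 with $n=3$ and points $p_i$ of mean zero, so that $\ell=1$. If the points form an equilateral triangle on the unit circle, then $\Gamma=I/2$ and $J^*\sim\frac{2\sqrt2}{3}\sigma\nu$. If they are collinear, then $J^*\ge(\sigma\nu/3)^{2/3}$. The aggregated field is the same in both cases, up to an additive constant.

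Even for the triangle, a controller that sees only the summed reading has $J\ge(2\sigma\nu/3)^{2/3}$. The ratio of its error to ours tends to infinity as $\sigma\nu\to0$.

Consider also the four quadratic fields in the simulations of Li, You and Song, with signs taken so that they are concave. There $g_1\approx(0.27,-0.13)'$ and $g_2\approx(0.03,-0.06)'$. These vectors are independent, so Corollary 4(i) applies.

### 4.2 Non-concave fields

Write a position as $(a,b)$, and let $f_0=-\frac12(a^2+b^2)$. Take
$$
f_1=f_0+2\sin a,\qquad f_2=f_0+2\sin b,\qquad f_3=f_0-2\sin a-2\sin b .
$$
None of these three fields is concave, but Assumptions 1 and 3 hold with $z^*=0$. The eigenvalues of $\Gamma$ are $4$ and $4/3$. Hence $J^*\sim\frac{1+\sqrt3}{6}\sigma\nu$.

## 5 Conclusion

Under Assumptions 1–3, the best long-run mean-square error of cooperative source seeking is of order $\sigma\nu$ as $\sigma\nu\to0$ exactly when the local gradients at the source span the space. In that case a distributed gradient-free controller attains the optimal constant. Otherwise the optimal order is $(\sigma\nu)^{2/3}$, and we have not determined the constant. The cycles of the seek-and-hold controller become long as the noise decreases, and we have not optimized its transient. Noisy relative positions and unsynchronized clocks are not covered.

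## Appendix A. Proof of Proposition 2

We work in the rescaled units, where both noise levels equal $\varepsilon=\gamma^{3/2}$. Condition (6) holds, and $S\le8\gamma^{-5}$. Fix $p=280$ and put $r=\gamma^{9/10}$. Throughout, $\gamma$ is sufficiently small. In particular, $K\ge n$ and the factor $q+C_p\iota$ in (8) is at most $\theta$, both for this $p$ and for $p=2$.

*Step 1: A crude bound on the last block.*

Restart time and the Brownian motions at the beginning of the last block. If the flag is set, let $w=\varepsilon W-b$. Then (11) gives
$$
\tilde z(t)=e^{-tL/\gamma}\tilde z(0)+w(t)-\gamma^{-1}\int_0^tLe^{-(t-s)L/\gamma}w(s)\,ds .
$$
By (2), $|e^{-sL}|\le1$ and $\int_0^\infty|Le^{-sL}|\,ds<\infty$. The cutoff gives $\|\sup_{[0,S]}|w|\|_p\le CS$.

If the flag is clear, the state agrees with the process obtained by continuing (3) regardless of the flag. That process satisfies (8) and (9). Adding the bounds for the two cases, we get throughout the block
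$$
\|\tilde z(t)\|_p\le C\big(\|\zeta^{3K}\|_p+S\big),\qquad
\|v-\beta g\|_p\le C\big(\|\zeta^{3K}\|_p+\gamma\big). \tag{A.1}
$$

Let $D_j$ be the value of $\|\zeta^0\|_p$ in cycle $j$. By (8) and (A.1),
$$
D_{j+1}\le C\theta^{3K}D_j+CS\le\tfrac12D_j+CS .
$$
Hence $D_j\le CS$ in all late cycles, and we consider only these from now on. Since $\theta^{K-1}S\le\gamma$, inequality (8) gives
$$
\|\zeta^k\|_p\le C\gamma,\qquad K-1\le k\le3K. \tag{A.2}
$$

*Step 2: Accuracy of the calibration.*

We prove that
$$
\|\bar y_i-f_i(z^*)\|_{p/2}\le C\gamma^2. \tag{A.3}
$$
The argument averages the recursion, in the manner of Polyak and Juditsky (1992).

By Assumption 3, the remainder $R$ in (7) has conditional mean
$$
\tfrac12\gamma^2s'Hs+\tfrac12\varepsilon^2t\operatorname{tr}H+O(\gamma^3),
$$
where $H=\nabla^2f_i(z_i^k)$ and $s=s(Nt/T)$. The first term integrates to zero against $s$, because $s(1-t)=-s(t)$. Also $\int_0^Tt\,s(Nt/T)\,dt=O(T^2/N)$. The conditional bias of $\hat g_i^k$ is therefore $O(\varepsilon^2T/(\gamma N)+\gamma^2)=O(\gamma^2)$.

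In the notation of (7), we also have
$$
\hat y_i^k=f_i(z_i^k)+\frac1T\int_0^T(\varepsilon G'W_i+R)\,dt+\frac{\varepsilon B_i(T)}T ,
$$
so $\hat y_i^k$ has conditional bias $O(\gamma^2)$ as well.

By (A.2), the centered parts of $\hat g_i^k$ and $\hat y_i^k$ are martingale differences with $L^p$ norm $O(\gamma)$. The same is true of the drift increments over the windows. Let $\langle\cdot\rangle$ denote the average over $K\le k<2K$. By Burkholder's inequality, the averages of these differences have $L^p$ norm $O(\gamma/\sqrt K)=O(\gamma^2)$. Expanding at $z^*$ and using (A.2), we find
$$
\begin{aligned}
\langle\hat g_i\rangle&=g_i+\nabla^2f_i(z^*)\langle\tilde z_i\rangle+O(\gamma^2),\\
\bar y_i&=f_i(z^*)+g_i'\langle\tilde z_i\rangle+O(\gamma^2).
\end{aligned} \tag{A.4}
$$
Here and in the rest of this step, the error terms are measured in $L^{p/2}$.

Summing the update of $v$ gives $\alpha\kappa L\langle e\rangle=(v^{2K}-v^K)/K=O(\gamma^3)$. By (2), $\langle e\rangle=O(\gamma^3)$. The centroid satisfies
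$$
x^{k+1}=x^k+\frac\beta n\sum_i\hat g_i^k+\varepsilon\big(\bar W(t_{k+1})-\bar W(t_k)\big),
$$
and summing this gives $\sum_i\langle\hat g_i\rangle=O(\gamma^2)$. Since $\sum_ig_i=0$, the first line of (A.4) yields $\nabla^2F(z^*)\langle x\rangle=O(\gamma^2)$. Assumption 1 implies $\nabla^2F(z^*)\preceq-\mu I$. Thus $\langle\tilde z_i\rangle=O(\gamma^2)$, and the second line of (A.4) proves (A.3).

Let $\Omega_0$ be the event that
$$
|\tilde z^{3K}|\le r,\qquad|\bar g_i-g_i|\le r,\qquad|\bar y_i-f_i(z^*)|\le r^2\quad\text{for all }i .
$$
It is determined before the last block. By (7), (A.2), (A.3) and Markov's inequality,
$$
\mathbb P(\Omega_0^c)\le C(\gamma/r)^p=C\gamma^{28}.
$$
The consensus iteration preserves the average of the $\Gamma_i$ and contracts their differences geometrically. On $\Omega_0$ it therefore ends with $|\Gamma_i-\Gamma|\le Cr$. Since $r=o(\sqrt\gamma)$, on $\Omega_0$ the flag is set if and only if $\Gamma$ is nonsingular.

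*Step 3: The holding mode.*

Suppose that $\Gamma$ is nonsingular. Condition on the past at the beginning of the last block, on the event $\Omega_0$. Put $M=\Gamma^{1/2}$ and $h_i^*=\Gamma^{-1/2}g_i$. Then
$$
|h_i-h_i^*|\le Cr,\qquad\frac1n\sum_ih_i^*g_i'=M,\qquad\sum_ih_i^*h_i^{*\prime}=nI .
$$
Define the conditionally Gaussian processes
$$
\begin{aligned}
X_0(t)&=\frac\varepsilon n\int_0^te^{-M(t-s)}\sum_i(dW_i-h_i^*\,dB_i),\\
X_1(t)&=\frac\varepsilon n\int_0^te^{-M(t-s)}\sum_i(h_i^*-h_i)\,dB_i,\\
X_2(t)&=\varepsilon\int_0^te^{-(t-s)L/\gamma}\,\Pi\operatorname{col}(dW_i-h_i\,dB_i).
\end{aligned}
$$
The noise that drives $X_0$ has covariance $(2\varepsilon^2/n)I$ per unit time. Hence
$$
\mathbb E|X_0(t)|^2\le\frac{\varepsilon^2}{n}\operatorname{tr}M^{-1}=J_0. \tag{A.5}
$$

We use the following elementary bound. Let $dZ=-\Lambda Z\,dt+\Sigma\,dB$ with $Z(0)=0$, where $B$ is a standard Brownian motion and $-\Lambda$ is a fixed Hurwitz matrix. Each $Z(t)$ is Gaussian with $\|Z(t)\|_p\le C|\Sigma|$. The integral equation then gives $\|\sup_{[j,j+1]}|Z|\|_p\le C|\Sigma|$ for every $j$. A union bound yields
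$$
\mathbb P\Big(\sup_{[0,t]}|Z|>a\Big)\le C(t+1)(|\Sigma|/a)^p .
$$
This applies to $X_0$ with $|\Sigma|\le C\varepsilon$ and to $X_1$ with $|\Sigma|\le C\varepsilon r$. It applies to $X_2(\gamma t)$ on $\mathcal D$, with $|\Sigma|\le C\varepsilon\sqrt\gamma=C\gamma^2$ and horizon $S/\gamma$.

Let $\Omega_1\subset\Omega_0$ be the event that, on $[0,S]$,
$$
|X_0|\le r,\qquad|X_1|\le r^2,\qquad|X_2|\le r^2,\qquad\max_i|B_i|\le S .
$$
The last condition fails with probability at most $CS^{-p/2}$. Altogether,
$$
\mathbb P(\Omega_1^c)\le C\gamma^{28}+C\gamma^{-6}\gamma^{p/5}\le C\gamma^{28}.
$$

Work on $\Omega_1$, up to the first time that $|x|$ or $|e|$ reaches $3r$ or some $|b_i|$ reaches $S$. Put $\Delta_i=f_i(z_i)-\bar y_i$ and $Q=Mx-\frac1n\sum_ih_i\Delta_i$. Then
$$
\Delta_i=g_i'(x+e_i)+O(r^2),\qquad|\Delta_i|\le Cr,\qquad|Q|\le C(|e|+r^2).
$$
Variation of constants in (1) and (11) gives
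$$
\begin{aligned}
e(t)&=\exp(-tL/\gamma)e(0)-\int_0^t\exp(-(t-s)L/\gamma)\,\Pi\operatorname{col}(h_i\Delta_i)\,ds+X_2(t),\\
x(t)&=\exp(-Mt)x(0)+\int_0^t\exp(-M(t-s))\,Q\,ds+X_0(t)+X_1(t).
\end{aligned}
$$
Estimate the first line by (2), and insert the result in the second. Since $|e(0)|\le r$ and $\gamma\le r$, this gives
$$
\begin{aligned}
|e(t)|&\le\exp(-ct/\gamma)|e(0)|+Cr^2,\\
|x(t)-X_0(t)|&\le\exp(-ct)|x(0)|+Cr^2 .
\end{aligned} \tag{A.6}
$$
So $|x|$ and $|e|$ are at most $2r+Cr^2<3r$. Also $|b_i|\le C(r+\varepsilon)S<S$. By continuity none of the thresholds is reached, and (A.6) holds on all of $[0,S]$.

*Step 4: The mean-square error.*

If an event $\mathcal E$ has probability at most $C\gamma^{28}$, then (A.1), (A.2) and Hölder's inequality give, in the last block,
$$
\|\tilde z(t)1_{\mathcal E}\|_2\le\|\tilde z(t)\|_4\,\mathbb P(\mathcal E)^{1/4}\le C\gamma^{-5}\gamma^7=C\gamma^2. \tag{A.7}
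$$

If $\Gamma$ is singular, the vehicles keep seeking on $\Omega_0$. Then (8), (9) and (A.7) give $\|\tilde z(t)\|_2\le C\gamma$ in the last block.

If $\Gamma$ is nonsingular, then (A.2) and (A.5)–(A.7) give
$$
\|\tilde z_i(t)\|_2\le\sqrt{J_0}+C\gamma\exp(-ct)+C\gamma^{9/5},\qquad0\le t\le S. \tag{A.8}
$$

In both cases, using (A.1) for $v$, the next cycle starts with $\|\zeta^0\|_2\le C\gamma$. By (8) and (9), $\|\tilde z(t)\|_2\le C\gamma$ also holds in its first three blocks. This proves (i).

For (ii), note that $J_0$ is a fixed positive multiple of $\gamma^3$. For $t\ge2T=2/\gamma$, inequality (A.8) therefore gives $\mathbb E|\tilde z_i(t)|^2\le(1+C\gamma^{3/10})J_0$. The earlier times form a fraction
$$
\frac{3K+1}{3K+K^2}\le4\gamma^2
$$
of the cycle. By (i), they contribute at most $C\gamma^4\le C\gamma J_0$ to the time average. Since $\gamma^{3/10}=(\sigma\nu)^{1/10}$, the proof is complete. ∎

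## Appendix B. Proof of Proposition 3

We use the original units and assume $J<\infty$. Then $\mathbb E\int_0^t|\tilde z|^2ds<\infty$ for every $t$.

We need two standard facts about the relative entropy $\mathrm{KL}$.

- Let $P$ and $Q$ be the laws on $[0,t]$ of two processes with unit diffusion, the same starting point, and causal drifts $a_P$ and $a_Q$. Suppose that both drifts are square integrable along every continuous path. Then both laws are equivalent to Wiener measure, with the Girsanov densities (Liptser and Shiryaev 2001, Section 7.2). Consequently, $\mathrm{KL}(Q\|P)=\frac12\mathbb E_Q\int_0^t|a_Q-a_P|^2ds$ whenever the right side is finite.
- For bounded $\psi$, the Donsker–Varadhan inequality states that $\mathrm{KL}(Q\|P)\ge\mathbb E_Q\psi-\log\mathbb E_Pe^\psi$.

*Step 1: A bound at a fixed time.*

Fix $t>0$, a vehicle $j$ and a unit vector $u$. Fix also a $C^1$ function $\phi$ on $[0,t]$ with $\phi(0)=0$ and $\phi(t)=1$. Define
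$$
w(s)=\sum_i\mathbb E\big(u'\nabla f_i(z_i(s))\big)^2,\qquad
I=\int_0^t\Big(\frac n{\nu^2}\dot\phi^2+\frac{w}{\sigma^2}\phi^2\Big)ds .
$$
We claim that
$$
\mathbb E\big(u'\tilde z_j(t)\big)^2\ge1/I. \tag{B.1}
$$

The process $X=\sqrt n\,\bar W$ is a standard Brownian motion independent of $W^\perp$ and $B$. We have $z_i=\nu X/\sqrt n+V_i$, where $V_i=z_i(0)+\nu W_i^\perp+U_i$ is a causal function of $Y$, $W^\perp$ and the seed.

Let $P$ be the joint law of $(X,Y/\sigma,W^\perp)$ and the seed. Let $Q_\delta$ be the law obtained when the first component is replaced by $X-\delta\sqrt n\,\phi u/\nu$ and the others are left unchanged. On path space, put $Z_i=\nu X/\sqrt n+V_i$. The drifts are as follows.

- Under $P$, the first component has drift zero and $Y_i$ has drift $f_i(Z_i)$.
- Under $Q_\delta$, the first component has drift $-\delta\sqrt n\,\dot\phi u/\nu$ and $Y_i$ has drift $f_i(Z_i+\delta\phi u)$.

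Moreover, under $Q_\delta$ the family $(Z_i)$ has the law of $(z_i-\delta\phi u)$. All these drifts are continuous along every path. Applying the first fact conditionally on the seed gives
$$
\begin{aligned}
\mathrm{KL}(Q_\delta\|P)&=\frac12\,\mathbb E\int_0^t\Big(\frac{n\delta^2\dot\phi^2}{\nu^2}+\frac1{\sigma^2}\sum_i\big(f_i(z_i)-f_i(z_i-\delta\phi u)\big)^2\Big)ds\\
&=\tfrac12\delta^2I+o(\delta^2).
\end{aligned}
$$

Let $\eta=u'\tilde z_j(t)$ and $\chi(y)=a\tanh(y/a)$ with $a>0$. Apply the second fact with $\psi=-\delta I\,\chi\big(u'(Z_j(t)-z^*)\big)$. Its right side is
$$
-\delta I\,\mathbb E\chi(\eta-\delta)-\log\mathbb Ee^{-\delta I\chi(\eta)}
=\delta^2\Big(I\,\mathbb E\dot\chi(\eta)-\tfrac12I^2\operatorname{Var}\chi(\eta)\Big)+o(\delta^2),
$$
where $\dot\chi$ is the derivative of $\chi$. Letting $\delta\to0$ and using $|\chi(y)|\le|y|$, we obtain
$$
I\,\mathbb E\eta^2\ge I\operatorname{Var}\chi(\eta)\ge2\,\mathbb E\dot\chi(\eta)-1 .
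$$
As $a\to\infty$, $\mathbb E\dot\chi(\eta)\to1$ by dominated convergence. This proves (B.1).

*Step 2: Averaging in time.*

For $b>0$, take $\phi(s)=(e^{-b(t-s)}-e^{-bt})/(1-e^{-bt})$. Then $0\le\phi(s)\le e^{-b(t-s)}$, and
$$
I=I(t)\le\frac{nb}{2\nu^2}\coth\frac{bt}2+\frac1{\sigma^2}\int_0^te^{-2b(t-s)}w(s)\,ds .
$$
We have $|u'\nabla f_i(z_i)|\le|u'g_i|+\ell|\tilde z_i|$. Minkowski's inequality, applied jointly in $i$, time and probability, gives
$$
\limsup_{t\to\infty}\frac1t\int_0^tw\,ds\le nA_u^2,\qquad A_u=\sqrt{u'\Gamma u}+\ell\sqrt J .
$$
The averages of $I$ over $[1,t]$ thus have upper limit at most $nb/(2\nu^2)+nA_u^2/(2b\sigma^2)$. The infimum of this expression over $b$ is $nA_u/(\sigma\nu)$. By (B.1) and Jensen's inequality,
$$
\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E\big(u'\tilde z_j(s)\big)^2ds\ge\frac{\sigma\nu}{nA_u},
$$
where the right side is read as $+\infty$ if $A_u=0$. In particular $J>0$. Summing over an orthonormal eigenbasis of $\Gamma$ and averaging over $j$ proves (13).

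*Step 3: The summed reading.*

If only $\sum_iY_i$ is used, repeat the argument with the single observation $n^{-1/2}\sum_iY_i$, whose noise level is $\sigma$. Since $\sum_ig_i=0$, the function $w$ becomes
$$
\frac1n\,\mathbb E\Big(u'\sum_i\nabla f_i(z_i)\Big)^2\le\ell^2\,\mathbb E|\tilde z|^2 .
$$
Hence Step 2 applies with $A_u=\ell\sqrt J$. ∎
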